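# The Price of Tail Slashing: Free Deterrence and Undetectable RANDAO Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fining missed slots at the end of an epoch can make honest behavior $\varepsilon$-optimal against RANDAO manipulation [AHW26], but the fines also fall on validators who miss by accident. We ask how far this cost can be lowered. Our model has one reliable block-withholding adversary with stake $\alpha<1/2$, independent accidents at a small unknown rate, and slashing rules that see the whole history of missed slots but not who owns them.

We first construct a rule with memory. For 32-slot epochs, uniform rewards, $\alpha\le 10\%$ and accident rates up to $2\%$, it holds the manipulation gain below $0.0007$ blocks per epoch at **zero** long-run cost to an honest network. We then prove a lower bound for all rules, using a manipulation whose missed slots are distributed exactly like accidents.

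For uniform rewards, epoch length $\ell\to\infty$, accident rates up to $1/\ell$ and $\ln\ell\ll\ln(1/\varepsilon)\ll\ell$, the two bounds match to leading order. Zero cost is achievable down to $\varepsilon=\exp(-(c_\alpha+o(1))\ell^{1/3})$, for an explicit $c_\alpha$, and no further. In the same regime a square-root curve is asymptotically the best memoryless rule, and the best linear ramp costs $2/\sqrt3$ times as much. Finally, with a large oracle-manipulation prize, zero cost is already impossible at $\ell=32$ and $\alpha=30\%$.

## 1 Introduction

A blockchain protocol can punish only what it observes. Equivocation leaves a signed proof of misbehavior, so it can be slashed heavily. A withheld block leaves an empty slot, and so does a power outage. Any penalty for withholding must therefore be weighed against its effect on honest participants.

This tension is central to Ethereum's randomness beacon, RANDAO. An adversary holding the last $t$ slots of an epoch, called the *tail*, can withhold blocks to choose among $2^t$ future proposer schedules [AW24]. Alpturer, Hope and Weinberg [AHW26] compute the value of this choice under general MEV rewards. They also show numerically that a linear ramp of fines on the last eight slots can make honest behavior $\varepsilon$-optimal. Their first open question is whether another slashing curve gives the same deterrence at a lower cost to honest validators.

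A solver can evaluate any one curve, but it cannot rule out all the others. Moreover, a protocol need not use a curve. It can keep statistics over many epochs and impose fines only when they look suspicious.

**Our main result is a lower bound on the honest cost of every anonymous slashing rule, with or without memory, together with a rule that attains it asymptotically for uniform rewards.**

### 1.1 Overview of Methodology

We number slots from the end of the epoch, so slot $1$ is last. Let $Z$ be the difference between the adversary's rewards under two independent schedules. Three examples give the intuition.

**Example 1 (Pricing the Tail).** Slot $i$ lies in the adversary's tail with probability about $\alpha^i$, and missing it exchanges one schedule for another. If that miss costs $z_i$, the adversary should gain about $\sum_i\alpha^i\,\mathbb E(Z-z_i)^+$ per epoch. For a given total price, this sum is smallest when $\alpha^i\Pr[Z>z_i]$ is equal across the priced slots. Under the best prices, then, the adversary wants to miss each of these slots equally often.

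**Example 2 (Counting Misses).** Accidents are spread evenly over the epoch, whereas manipulation is concentrated at its end. Suppose fines are switched on only while late misses are overrepresented. An honest network then pays nothing. A manipulator can avoid the fines only by also missing early slots, and each such miss forfeits a block reward.

**Example 3 (Camouflage).** If manipulation is valuable enough, the adversary accepts that loss. It misses every slot at the same rate, choosing late misses strategically and early misses at random. A rule that cannot tell this pattern from accidents must charge a network with real accidents just as much.

**Our Methodology.** We prove that the sum in Example 1 bounds the gain up to a factor independent of the rewards, even though the adversary can miss several slots and can lengthen its future tails. Example 2 becomes an *audit rule*, which enforces any prices while waiving up to one block reward of the average fine. Example 3 becomes a strategy whose misses are exactly independent across slots and epochs. The difficulty there is that manipulation changes which slots the adversary owns next, which could leak into later misses. We remove the leak by having the adversary treat a suitable random subset of its own slots as if they were honest.

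**Highlights.** Consider uniform rewards, long epochs and accident rates up to $1/\ell$. Write $\varepsilon=e^{-L}$ with $\ln \ell\ll L\ll\ell$, and set

$$
\Lambda=\frac{4\sqrt{\alpha(1-\alpha)}}{3\ln(1/\alpha)}\cdot\frac{L^{3/2}}{\sqrt\ell}. \tag{1}
$$

The least average fine per accidental miss that makes honesty $\varepsilon$-optimal is as follows.

| Class of rules | Optimal honest cost, in block rewards |
|---|---|
| Ramps of [AHW26], with the best window and magnitude | $(2/\sqrt3+o(1))\,\Lambda$ |
| All memoryless rules | $(1+o(1))\,\Lambda$ |
| All rules | $(\Lambda-1)^++o(\Lambda)$ |

In this regime, reshaping a well-tuned ramp saves about $13\%$ and no more. Memory saves up to one further block reward per miss, which is the entire cost when $\Lambda$ stays bounded below $1$.

### 1.2 Related Work

**RANDAO Manipulation.** Optimal withholding is computed in [AW24] for uniform rewards and in [AHW26] for general rewards. The latter is the closest work to ours. We take from it the game, the deterrence criterion and the question. It optimizes the magnitude of one ramp and discusses accidents qualitatively, and we know of no earlier lower bound on the honest cost. The observation that long tails die out when $\alpha$ is below about $1/2$ appears in [Edg], and [AHW26] bounds the time spent in them. Forking attacks [NTSL25] lie outside our model.

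**Detectability.** Bahrani and Weinberg [BW23] disguise selfish mining as network latency. We borrow their goal of exactly imitating an honest but noisier network. Our construction is different, and we use it to bound fines. In contrast, profitable manipulations of cryptographic self-selection are detectable [CLWZ24]. For RANDAO, [Wah23] suggests that withholding can be detected and met with social slashing. Our results quantify what detection from missed slots can achieve.

**Validator Rewards and Slashing.** Collateral against missed proposals is also discussed in [YYGZ26]. Forgiving offenses until a running count crosses a slowly growing threshold is a classical idea of Rubinstein [Rub79] and Radner [Rad81], and our audit rule is of this kind. The principle that undetectable deviations limit enforcement is also known in contract theory (see [Rah12]). What is new here is the statistic that prices RANDAO manipulation, the undetectable strategy, and the proof that the two meet.

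### 1.3 Main Contributions

- We bound the gain under any slashing curve from above and below by an explicit sum (Theorem 6).
- We give an audit rule (Theorem 7). It has zero honest cost at $\ell=32$ and $\alpha\le10\%$, for uniform and rollover rewards, at the tolerance $\varepsilon=0.0085$ (Theorem 11).
- We construct an exactly undetectable manipulation for any monotone reward model, and derive a lower bound for all anonymous rules (Theorem 9 and Corollary 10).
- We exhibit a 32-slot oracle-manipulation model in which the honest cost must grow linearly with the prize (Theorem 12).
- We establish the three asymptotic optima in the table above (Theorem 13).

### 1.4 Roadmap

Section 2 adds accidents and general slashing rules to the RANDAO game. Section 3 analyzes curves and the audit rule, and Section 4 gives the lower bound for all rules. Section 5 applies both to specific reward models, and Section 6 concludes. All proofs are in the appendix.

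## 2 Modeling RANDAO with Accidents

### 2.1 Background

Write $[k]=\{1,\dots,k\}$ and $y^+=\max(y,0)$. For $z\in\mathbb R^\ell$, let $z(S)=\sum_{i\in S}z_i$ and $\bar z=z([\ell])/\ell$. A scalar added to a vector is added to every entry.

**Epoch assignments.** Slots are played in the order $\ell,\ell-1,\dots,1$. An *assignment* $a\subseteq[\ell]$ is the set of slots owned by the adversary, and its *tail* is the largest $t$ with $[t]\subseteq a$. Under the distribution $\mathcal E$, each slot belongs to $a$ independently with probability $\alpha>0$.

**Reward model.** An adversary that owns $a$ and misses $A\subseteq a$ earns $r(a,A)$. Let $f(a)=r(a,\emptyset)$. We assume that the model is *monotone*: $f$ is nondecreasing under inclusion, and for some $0\le b\le B$,

$$
b|A|\le f(a)-r(a,A)\le B|A|.
$$

Uniform rewards have $f(a)=|a|$ and $b=B=1$. The rollover model of [AHW26], in which $40\%$ of a missed reward may be recovered, has $f(a)=|a|$, $b=0.6$ and $B=1$. Their smooth multi-block model is also monotone, with $b=1$.

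For independent $a,a'\sim\mathcal E$, let

$$
h=\mathbb E f(a),\qquad Z=f(a')-f(a).
$$

**Modeling Assumptions.**

(a) Each honest slot is missed independently with probability $p$. The designer knows only that $0\le p\le p_0$, where $p_0>0$. We assume $\beta:=\alpha+(1-\alpha)p_0<1/2$.

(b) The adversary is reliable, so it misses only when it chooses to. It may miss any of its slots, but it does not fork.

(c) Validators are anonymous. The protocol sees which slots were missed and nothing about their ownership.

(d) As in [AW24, AHW26], each epoch determines the next, and its candidate schedules are fresh independent samples.

### 2.2 Slashing Game

A *rule* charges nonnegative fines to the proposers of missed slots. The fines issued after epoch $n$ may be any randomized function of the miss sets $M_1,\dots,M_n$, and may be retroactive. A rule is *memoryless* if the fines for each epoch are a fixed function of that epoch's miss set. It is a *curve* $s\in\mathbb R_{\ge0}^\ell$ if missing slot $i$ always incurs the fine $s_i$.

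> **RANDAO game with accidents.** Draw $a_1\sim\mathcal E$. In epoch $n=1,2,\dots$:
>
> 1. *Sampling.* Draw an independent candidate $a^M\sim\mathcal E$ for every $M\subseteq[\ell]$.
> 2. *Proposals.* Play the slots in order. Each honest slot is missed with probability $p$, and the adversary decides whether to miss each slot of $a_n$.
> 3. *Information.* At slot $i$ the adversary knows the past. It also sees each $a^M$ for which $M$ agrees with the slots played so far and contains every honest slot in $[i]$. These are the candidates that need no future honest signature.
> 4. *Updates.* Let $A_n$ and $H_n$ be the adversarial and honest misses, and let $M_n=A_n\cup H_n$. The adversary receives $r(a_n,A_n)$ and pays its fines. Set $a_{n+1}=a^{M_n}$.

At $p=0$ this is the game of [AHW26], with the added option of missing slots outside the tail. Always proposing earns $h$ per epoch under every rule.

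**Definition 4 (Gain and cost).** For a fixed rule, let

$$
\mathsf{gain}(p)=\sup_{\text{strategies}}\ \limsup_{N\to\infty}\frac{\mathbb E[\text{adversary's rewards minus its fines in $N$ epochs}]}{N}-h .
$$

For an honest network, in which every slot is missed independently with probability $p>0$, let

$$
\mathsf{cost}(p)=\limsup_{N\to\infty}\frac{\mathbb E[\text{all fines issued in $N$ epochs}]}{p\,\ell N}.
$$

The rule is *$\varepsilon$-deterring* if $\mathsf{gain}(p)\le\varepsilon$ for all $p\in[0,p_0]$. Its *honest cost* is $\sup_{0<p\le p_0}\mathsf{cost}(p)$.

Thus the honest cost is the average fine per accidental miss when nobody manipulates. A curve $s$ has honest cost $\bar s$.

## 3 Deterring Manipulation

Our bounds use the sum from Example 1:

$$
\Gamma_\beta(z)=\sum_{i=1}^{\ell}\beta^i\,\mathbb E(Z-z_i)^+ ,
$$

and likewise $\Gamma_\alpha$.

### 3.1 Memoryless Rules

Let $U_n$ be the number of slots after the last honest proposal of epoch $n$, with $U_n=\ell$ if there is none. Only the misses $Q_n=A_n\cap[U_n]$ can be chosen with knowledge of the resulting schedule. The next lemma bounds their value at given prices.

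**Lemma 5.** There is a constant $C_\beta$, depending only on $\beta$ and bounded when $\beta$ is bounded away from $1/2$, with the following property. For every strategy, $p\le p_0$, $z\in\mathbb R^\ell_{\ge0}$, $\delta\ge0$ and $n\ge 1$,

$$
\mathbb E\big[f(a_{n+1})-z(A_n)+\delta\,\mathbf 1\{Q_n\ne\emptyset\}\big]\le h+C_\beta\,\Gamma_\beta(z-\delta).
$$

For $\beta<1/3$ one may take $C_\beta=(1-\beta)/(1-3\beta)$.

**Theorem 6 (Memoryless rules).**

(a) Every curve $s$ is $C_\beta\Gamma_\beta(s+b)$-deterring.

(b) Given any memoryless rule, let $s_i$ be its fine when slot $i$ is the only miss of the epoch. Then its honest cost is at least $\bar s$, and $\mathsf{gain}(0)\ge(1-\alpha)^3\,\Gamma_\alpha(s+B)$.

### 3.2 The Audit Rule

We now enforce prices $z$ without collecting them in full. The weights below sum to zero, so accidents give the running statistic no drift, whatever their rate.

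> **Audit rule** with prices $z\in\mathbb R_{\ge0}^\ell$ and false-alarm parameter $\eta\in(0,1)$.
>
> 1. Let $w=z-\bar z$ and $c=(\bar z-b)^+$.
> 2. Maintain $D_n=\sum_{m\le n}w(M_m)$, with $D_0=0$.
> 3. Call epoch $n$ *strict* if $D_{n-1}>d_n:=\|w\|_2\sqrt{n\ln(2n/\eta)}$, and *lenient* otherwise.
> 4. Fine a miss in slot $i$ by $c$ in a lenient epoch, and by $c+w_i^+$ in a strict epoch.

**Theorem 7 (Audit rule).** Let $\delta=p_0\|w\|_1$. The audit rule is $C_\beta\Gamma_\beta(z-\delta)$-deterring and has honest cost $(\bar z-b)^+$. In an honest network, with probability at least $1-\eta$, no epoch is ever strict.

When $\bar z\le b$, an honest network therefore pays no fine at all with probability at least $1-\eta$. The correction $\delta$ accounts for a further deviation: by selecting schedules in which it owns the late slots, the adversary can prevent accidents there and so lower the statistic.

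## 4 Undetectable Manipulation

We now bound what any rule can do. For $u\in(0,1]$, let $\varphi_u:\mathbb R\to[0,1]$ be a nondecreasing threshold function with $\mathbb E\varphi_u(Z)=u$, taking a fractional value only at its threshold. Then

$$
\zeta(u)=\mathbb E[Z\varphi_u(Z)]/u
$$

is the mean of the top $u$-fraction of $Z$. It is nonnegative because $\mathbb EZ=0$.

Selecting for high rewards tilts the next assignment upward. The following standard coupling, a form of positive association [Har60], lets the adversary hide the tilt.

**Lemma 8 (Thinning).** If a random assignment $a$ has a nondecreasing density with respect to $\mathcal E$, then one can sample $v\subseteq a$ with $v\sim\mathcal E$.

The strategy below adds misses at a rate $x$ per slot, so that the displayed miss rate is $q=(1-\alpha)p+x$. It manipulates only in a *window* $[W]$ of final slots. Let

$$
u_i=\frac{x}{(1-\alpha)\,\alpha^i\,(1-p)^W}\qquad(i\in[W]).
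$$

The calibration constants $\theta_i\in[0,1]$ are given in Appendix B.

> **Camouflage strategy.** In each epoch:
>
> 1. *Thinning.* Use Lemma 8 to draw a set $v\sim\mathcal E$ of *active* slots from those owned. Miss each other owned slot with probability $p$, as an honest validator would.
> 2. *Before the window.* Miss each active slot $i>W$ with probability $x/\alpha$.
> 3. *In the window.* Let $t$ be the smaller of $W$ and the tail of $v$. Propose in active slots, with two exceptions.
>    - If the first miss of the window occurs outside $v$, miss each later active slot with probability $x/\alpha$.
>    - If $t\ge1$ and slot $t$ is reached with no miss in the window, make a *comparison*. Let $M$ be the misses so far. Draw $R\subseteq[t-1]$ by including each slot with probability $q$, and let $a^0=a^M$ and $a^1=a^{M\cup\{t\}\cup R}$. With probability $\theta_t\,\varphi_{u_t}(f(a^1)-f(a^0))$, *switch* by missing exactly $\{t\}\cup R$. Otherwise propose in all of $[t]$.

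**Theorem 9 (Undetectable manipulation).** Let $x>0$ and $W\in[\ell]$ satisfy $u_W\le1$ and $2Wq\le1$. Under the camouflage strategy at accident rate $p$, all slots of all epochs are missed independently with probability $q$. Moreover, every rule satisfies

$$
\mathsf{gain}(p)+q\ell\cdot\mathsf{cost}(q)\ \ge\ x\Big[(1-2Wq)\sum_{i=1}^W\zeta(u_i)-(1+pW)B\ell\Big]. \tag{2}
$$

The first term in the bracket is the value of manipulation, and the second bounds the rewards spent on camouflage.

Two choices of parameters are especially useful. With $x=\alpha p$, the displayed rate equals the true rate, so even a rule that knows $p$ sees nothing unusual. With $p=0$, the adversary fabricates every accident and pays every fine. This gives a bound in terms of the same prices that the audit rule enforces.

**Corollary 10.** Fix $\nu\in(0,p_0]$ and define the *quantile curve*

$$
z_i=\min\{y\ge0:\ \alpha^i\Pr[Z>y]\le\nu\}.
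$$

Suppose it has $W\ge1$ positive entries and $2W\nu\le1$. Then every rule with $\mathsf{gain}(0)\le(1-2W\nu)(1-\alpha)^2\,\Gamma_\alpha(z)$ has honest cost at least

$$
(1-2W\nu)\big(\bar z-z_W/\ell\big)-B .
$$

For comparison, the audit rule with these prices has cost $(\bar z-b)^+$ and gain at most $C_\beta\Gamma_\beta(z-\delta)$. Note that $z_W/\ell\le\bar z/W$.

## 5 Reward Models and Results

### 5.1 Warm-up: Free Deterrence with 32 Slots

The slashing experiments of [AHW26] cover stakes up to $10\%$. That paper quotes accident rates of $1$–$2\%$ and uses the tolerance $\varepsilon=0.0085$ in its main experiments. For per-slot rewards, these parameters require no honest cost.

**Theorem 11.** Let $\ell=32$, $\alpha\le0.1$ and $p_0=0.02$. With the prices below, the audit rule has honest cost zero and satisfies the stated bound on the gain per epoch.

| Reward model | Prices $z$ | Gain under the audit rule |
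|---|---|---|
| Uniform | $(10,8,7,5,2,0,\dots,0)$ | less than $0.0007$ |
| Rollover | $(7,6,4,2,0,\dots,0)$ | less than $0.0051$ |

Without slashing, the gain at $\alpha=0.1$ and $p=0$ is about $0.06$ in both models [AHW26].

### 5.2 Multi-block MEV

Large, rare prizes change the answer. We use a monotone variant of the threshold model of [AHW26]. Each proposed block pays $1$, and the adversary receives a prize $J\ge0$, at most once per epoch, if it proposes six consecutive blocks of that epoch.

**Theorem 12.** In this model, let $\ell=32$ and $\alpha=0.3$. Every rule with $\mathsf{gain}(0.01)\le0.0085$ has

$$
\mathsf{cost}(0.01)\ge\frac{J-60}{180}.
$$

This holds even for a rule designed for an accident rate of exactly $1\%$. A prize of $1000$ block rewards forces an average fine of more than five block rewards per accident, although the validators who pay it may have no access to the prize.

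### 5.3 Long Epochs

The *ramp* of [AHW26] with window $W$ and magnitude $\kappa$ fines a miss in slot $i\le W$ by

$$
\kappa\Big(1+\frac kW\Big)\frac{W+1-i}{W},
$$

where $k$ is the number of misses in the window. We allow both parameters to be tuned.

**Theorem 13 (Optimal honest cost).** Fix $\alpha\in(0,1/2)$ and uniform rewards. Let $\ell\to\infty$, $p_0=1/\ell$ and $\varepsilon=e^{-L}$, where $L/\ln\ell\to\infty$ and $L/\ell\to0$. With $\Lambda$ as in (1), the infimum of the honest cost over $\varepsilon$-deterring rules is:

(a) $(1+o(1))\Lambda$ among memoryless rules, achieved by a square-root curve;

(b) $(2/\sqrt3+o(1))\Lambda$ among ramps;

(c) $(\Lambda-1)^++o(\Lambda)$ among all rules.

If $\limsup\Lambda<1$, then for large $\ell$ some $\varepsilon$-deterring rule has honest cost exactly zero. If $\liminf\Lambda>1$, then for large $\ell$ no rule combines deterrence with zero cost, even if both are required only for rates in $[(1-\alpha)p_0,\,p_0]$.

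Solving $\Lambda=1$ locates the limit of free deterrence at

$$
\varepsilon=\exp\!\big(-(c_\alpha+o(1))\,\ell^{1/3}\big),\qquad c_\alpha=\Big(\frac{9\ln^2(1/\alpha)}{16\,\alpha(1-\alpha)}\Big)^{1/3}.
$$

To see where the exponent comes from, note that about $L$ slots need a price of order $\sqrt{\ell L}$. The block rewards lost to camouflage can stand in for a total price of $\ell$, and the two balance when $L$ is of order $\ell^{1/3}$.

## 6 Conclusion

The unavoidable cost of tail slashing comes from manipulations that look like accidents. For per-slot rewards and stakes up to $10\%$, a single running counter meets the tolerance of [AHW26] without charging an honest network. For sufficiently small tolerances, or for the large prizes of Section 5.2, no anonymous rule can do so.

**Future work.** We leave three questions. First, our general bounds differ by the gap between $b$ and $B$, which is large for multi-block rewards. Closing it calls for finding the cheapest camouflage. Second, our guarantees are long-run averages, with cost measured when nobody manipulates. Our analysis of the audit rule allows an additional total gain of $O(\sqrt{N\log N})$ over $N$ epochs, and an adversary can trigger strict epochs in which others are fined. Discounting and griefing therefore deserve their own analysis. Third, a rule that links validators to operators escapes our lower bound, while an adversary that forks escapes our upper bound.

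## A Proofs for Section 3

### Proof of Lemma 5

Generate the accidents of epoch $n$ in advance. Let $\Xi_n$ contain each slot independently with probability $p$, and set $H_n=\Xi_n\setminus a_n$. Then $U_n$ is the tail of $a_n\cup\Xi_n$.

**Fresh candidates.** Let $\mathcal G_n$ be generated by the earlier epochs, $a_n$, $\Xi_n$, the adversary's coins, and those candidates $a^M$ of epoch $n$ with $U_n+1\in M$.

If $U_n<\ell$, then slot $U_n+1$ is honest, so only such candidates are visible before it. Hence $M^\circ=M_n\setminus Q_n$ is $\mathcal G_n$-measurable. Slot $U_n+1$ is proposed, so it is not in $M^\circ$. If $U_n=\ell$, then $M^\circ=H_n$ and $\mathcal G_n$ includes no candidate of epoch $n$.

In both cases, given $\mathcal G_n$, the candidates

$$
a^{M^\circ\cup Q},\qquad Q\subseteq a_n\cap[U_n],
$$

are independent samples from $\mathcal E$, and $a_{n+1}$ is one of them. Call $a^\circ_{n+1}=a^{M^\circ}$ the *default*.

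**Tails.** There are at most $2^{U_n}$ such candidates, and $\Xi_{n+1}$ is independent of them. A union bound gives

$$
\Pr[U_{n+1}\ge k\mid\mathcal G_n]\le\min(1,\,2^{U_n}\beta^k). \tag{3}
$$

This also holds for $n=0$ if we set $U_0=0$.

Choose $\omega\in(0,1]$ with $2\beta^\omega<1$, and let $g=\beta^\omega/(1-2\beta^\omega)$. By $\min(1,y)\le y^\omega$ and Jensen's inequality,

$$
\mathbb E\,2^{U_{n+1}}=1+\sum_{k\ge1}2^{k-1}\Pr[U_{n+1}\ge k]\le1+g\,(\mathbb E\,2^{U_n})^\omega .
$$

Since $\beta<1/2$, we can take $\omega<1$. The equation $K=1+gK^\omega$ then has a solution $K\ge1$, and induction gives $\mathbb E\,2^{U_n}\le K$ for all $n$. The same $K$ works for all smaller $\beta$. If $\beta<1/3$, we can instead take $\omega=1$ and $K=(1-2\beta)/(1-3\beta)$.

By (3), $\Pr[U_n\ge k]\le K\beta^k$ for all $n\ge1$.

**Rewards.** If $Q_n\neq\emptyset$, then $z(A_n)\ge z_{\min Q_n}$. The quantity in the lemma is therefore at most

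$$
f(a^\circ_{n+1})+\sum_{\emptyset\ne Q\subseteq a_n\cap[U_n]}\big(f(a^{M^\circ\cup Q})-f(a^\circ_{n+1})+\delta-z_{\min Q}\big)^+ .
$$

Its expectation is at most

$$
h+K\sum_{\emptyset\ne Q\subseteq[\ell]}\beta^{\max Q}\,\mathbb E(Z+\delta-z_{\min Q})^+ .
$$

The sets with $\min Q=j$ have total weight at most

$$
\beta^j+\sum_{d>j}2^{d-j-1}\beta^d=\beta^j\,\frac{1-\beta}{1-2\beta}.
$$

The lemma follows with $C_\beta=K(1-\beta)/(1-2\beta)$. ∎

### Proof of Theorem 6

(a) The payoff in epoch $n$ is at most $f(a_n)-(s+b)(A_n)$. Sum over $n$ and shift the index of $f(a_n)$, which changes the sum by $O(1)$. Then apply Lemma 5 with $z=s+b$ and $\delta=0$.

(b) Counting only epochs with a single miss gives $\mathsf{cost}(p)\ge(1-p)^{\ell-1}\bar s$. Letting $p\to0$ proves the first claim.

For the second, take $p=0$ and let $T_n$ be the tail of $a_n$. The adversary proposes everywhere, except that when $T_n=t\ge1$ it misses slot $t$ if $f(a^{\{t\}})-f(a^\emptyset)>s_t+B$. Then

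$$
\mathbb E\big[f(a_{n+1})-(s+B)(A_n)\big]=h+\sum_{t\ge1}\Pr[T_n=t]\;\mathbb E(Z-s_t-B)^+ .
$$

Each assignment is chosen from at most two fresh candidates, so $\Pr[T_{n-1}=0]\ge(1-\alpha)^2$. Given $T_{n-1}=0$, we have $a_n\sim\mathcal E$. Hence $\Pr[T_n=t]\ge(1-\alpha)^3\alpha^t$ for $n\ge2$. The payoff in epoch $n$ is at least $f(a_n)-(s+B)(A_n)$, and summing over $n$ finishes the proof. ∎

### Proof of Theorem 7

**Cost.** If $w=0$, no epoch is strict. Otherwise, in an honest network, $D_{n-1}$ is a sum of independent terms with total mean $(n-1)p\,w([\ell])=0$. Hoeffding's inequality gives

$$
\Pr[D_{n-1}>d_n]\le\exp\Big(-\frac{2d_n^2}{n\|w\|_2^2}\Big)=\Big(\frac{\eta}{2n}\Big)^2 .
$$

These probabilities sum to less than $\eta$. This proves the last claim of the theorem and shows that the expected number of strict epochs is finite. Hence $\mathsf{cost}(p)=c$.

**Gain.** Fix a strategy and a horizon $N$. Let $\tau\le N$ be the last lenient epoch, which exists because epoch $1$ is lenient.

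In every epoch, the adversary's lost rewards and fines total at least

$$
(b+c)|A_n|\ge\bar z|A_n|=z(A_n)-w(A_n).
$$

In a strict epoch they total at least $z(A_n)$. Its payoff over $N$ epochs is therefore at most

$$
\sum_{n\le N}\big(f(a_n)-z(A_n)\big)+\sum_{n\le\tau}w(A_n). \tag{4}
$$

Since epoch $\tau$ is lenient, $D_\tau\le d_N+\|w\|_1$. Thus

$$
\sum_{n\le\tau}w(A_n)\le d_N+\|w\|_1-\sum_{n\le\tau}w(H_n).
$$

Use the defaults from the proof of Lemma 5, with $a_1^\circ=a_1$ and $Q_0=\emptyset$, to write

$$
-w(H_n)=\big[-w(H_n)-p\,w(a_n)\big]+p\,w(a_n^\circ)+p\big[w(a_n)-w(a_n^\circ)\big].
$$

We bound the three terms separately.

- Given the earlier epochs and $a_n$, the mean of $w(H_n)$ is $p\,w([\ell]\setminus a_n)=-p\,w(a_n)$. So the first terms are bounded martingale differences.
- Given $\mathcal G_{n-1}$, the mean of $w(a_n^\circ)$ is $\alpha\,w([\ell])=0$. So the second terms are also bounded martingale differences.
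- The third term is at most $\delta\,\mathbf 1\{Q_{n-1}\ne\emptyset\}$. This bound is nonnegative, so its sum up to $\tau$ is at most its sum up to $N$.

By Doob's inequality, the maximum of each martingale up to time $N$ has expectation $O(\sqrt N)$. This bounds its value at $\tau$, even though $\tau$ is not a stopping time. The expectation of (4) is therefore at most

$$
\sum_{n\le N}\mathbb E\big[f(a_{n+1})-z(A_n)+\delta\,\mathbf 1\{Q_n\ne\emptyset\}\big]+O(\sqrt{N\log N}).
$$

Apply Lemma 5 and divide by $N$. ∎

## B Proofs for Section 4

### Proof of Lemma 8

Reveal the slots in the order $1,\dots,\ell$, and let $\rho_i=\Pr[i\in a\mid a\cap[i-1]]$. Averaging a nondecreasing density over the unrevealed coordinates leaves it nondecreasing, so $\rho_i\ge\alpha$. If $i\in a$, put $i$ in $v$ with probability $\alpha/\rho_i$, using a fresh coin. Given $a\cap[i-1]$ and $v\cap[i-1]$, slot $i$ then lies in $v$ with probability exactly $\alpha$. ∎

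### Proof of Theorem 9

Let $y=(1-\alpha)p$, so that $q=y+x$. The hypothesis $u_W\le1$ gives $u_i\le1$ for all $i\in[W]$, and also $x\le\alpha$.

**Step 1: one epoch.** Suppose $v\sim\mathcal E$. Every slot outside $v$ is missed with probability $p$, whoever owns it. So the law of the miss set depends on the assignment only through $v$.

Each slot $i>W$ is missed independently with probability $y+\alpha(x/\alpha)=q$. The window depends only on $v\cap[W]$, fresh coins, and the two compared candidates. These candidates are independent samples from $\mathcal E$ whatever $M$ and $R$ are. Hence the window is independent of the earlier slots.

Fix $i\in[W]$ and let $k=W-i$. The first miss of the window can occur at $i$ in two ways.

*Case 1: $i\notin v$.* Then $t<i$, so no comparison has taken place, and the earlier window slots could be missed only outside $v$. This case has probability $y(1-y)^k$. It does not involve $v\cap[i-1]$, so the later slots are missed independently with probability $q$.

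*Case 2: a switch at $t=i$.* Let $o_i$ be the probability of a comparison at $i$. We have $\Pr[t=i]\ge(1-\alpha)\alpha^i$. Given such a $v$, the earlier window slots are all proposed with probability at least $(1-p)^W$. Hence $o_iu_i\ge x$, and $o_i$ does not depend on any $\theta_j$. Define

$$
m_i=q(1-q)^k-y(1-y)^k,\qquad\theta_i=\frac{m_i}{o_iu_i}.
$$

On $[y,q]$, the derivative of $\xi\mapsto\xi(1-\xi)^k$ lies between $1-2Wq$ and $1$. Thus

$$
0\le(1-2Wq)\,x\le m_i\le x, \tag{5}
$$

and so $\theta_i\in[0,1]$. This case has probability $o_i\theta_iu_i=m_i$. The probability of switching is the same for every $R$, so the later slots are again missed independently with probability $q$.

Together, the first miss is at $i$ with probability $q(1-q)^{W-i}$, and it is followed by independent misses at rate $q$. This is exactly the law of $W$ independent misses at rate $q$.

**Step 2: all epochs.** Let the *type* of an epoch record whether there was a comparison, at which slot, and whether the adversary switched. Condition on the miss sets and types of epochs $1,\dots,n$. The density of $a_{n+1}$ with respect to $\mathcal E$ is then proportional to

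- $a\mapsto1$, if epoch $n$ had no comparison;
- $a\mapsto\mathbb E\,\varphi_{u_t}(f(a)-f(a'))$, after a switch at $t$;
- $a\mapsto1-\theta_t\,\mathbb E\,\varphi_{u_t}(f(a')-f(a))$, after a comparison at $t$ with no switch.

Here $a'\sim\mathcal E$ is the unused candidate. Indeed, the candidates are fresh, and they affect the miss set and type only through the decision to switch.

All three densities are nondecreasing, since $f$ and $\varphi_{u_t}$ are. The adversary knows the type, so it can apply Lemma 8 to the appropriate density. This yields $v\sim\mathcal E$ independently of all earlier miss sets and types. By Step 1 and induction, all slots of all epochs are missed independently with probability $q$.

**Step 3: rewards.** In an epoch without a comparison, let $a^0$ denote the realized candidate. Then $a^0\sim\mathcal E$ in every epoch, and $a_{n+1}=a^0$ unless the adversary switches. A switch at $i$ increases $f$ by $\zeta(u_i)$ on average, so

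$$
\mathbb Ef(a_{n+1})=h+\sum_{i=1}^Wm_i\,\zeta(u_i). \tag{6}
$$

By (5), a switch has probability at most $Wx$, which gives $\mathbb E|a_n|\le\alpha\ell+Wx\ell$. Therefore

$$
\mathbb E|A_n|=\mathbb E|M_n|-\mathbb E|H_n|=q\ell-p\,(\ell-\mathbb E|a_n|)\le(1+pW)\,x\ell. \tag{7}
$$

By (5), (6) and (7), the adversary's average reward before fines exceeds $h$ by at least the right side of (2).

**Step 4: fines.** The rule sees the same distribution of histories as in an honest network at rate $q$. The limit superior of its expected fines per epoch is thus $q\ell\cdot\mathsf{cost}(q)$. The adversary pays at most all of them, which proves (2). ∎

### Proof of Corollary 10

The curve is nonincreasing, so its positive entries are $z_1,\dots,z_W$. Apply Theorem 9 with $p=0$ and $x=q=(1-\alpha)\nu$, so that $u_i=\nu/\alpha^i$.

For $i\le W$, the definition of $z_i$ gives $\Pr[Z>z_i]\le u_i\le\Pr[Z\ge z_i]$. Hence $u_i\le1$ and

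$$
\zeta(u_i)=z_i+\mathbb E(Z-z_i)^+/u_i .
$$

Writing $G=\sum_{i\le W}\alpha^i\,\mathbb E(Z-z_i)^+$, we obtain

$$
x\sum_{i\le W}\zeta(u_i)=x\ell\bar z+(1-\alpha)G .
$$

Suppose $W<\ell$. Then $\alpha^{W+1}\Pr[Z>0]\le\nu$, and $\mathbb EZ^+\le\mathbb E(Z-z_W)^++z_W\Pr[Z>0]$. It follows that

$$
\Gamma_\alpha(z)-G\le\frac{\alpha^{W+1}\,\mathbb EZ^+}{1-\alpha}\le\frac{\alpha G+\nu z_W}{1-\alpha}.
$$

Thus $G\ge(1-\alpha)\Gamma_\alpha(z)-\nu z_W$, which also holds trivially when $W=\ell$. Substituting into (2) gives

$$
\mathsf{gain}(0)+x\ell\cdot\mathsf{cost}(x)\ge(1-2W\nu)\big[x(\ell\bar z-z_W)+(1-\alpha)^2\Gamma_\alpha(z)\big]-Bx\ell .
$$

Subtract the assumed bound on $\mathsf{gain}(0)$, divide by $x\ell$, and note that $x\le p_0$. ∎

## C Proofs for Section 5

### Proof of Theorem 11

We have $\beta\le0.118$, so $C_\beta\le0.882/0.646<1.366$. In both models $Z$ is the difference of two independent $\mathrm{Bin}(32,\alpha)$ variables. Hence

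$$
\mathbb E\,3^Z=\big(1+\tfrac43\alpha(1-\alpha)\big)^{32}\le1.12^{32}<37.59 .
$$

Also $y^+\le3^y/(e\ln3)$ for all real $y$, and $e\ln3>2.986$. By Theorem 7, the gain is at most

$$
17.2\cdot3^\delta\sum_{i\ge1}0.118^i\,3^{-z_i}.
$$

For uniform rewards, $\bar z=1=b$, $\|w\|_1=54$ and $\delta=1.08$. The sum is below $1.13\cdot10^{-5}$ and $3^\delta<3.28$, so the gain is below $0.0007$.

For rollover rewards, $\bar z=19/32<0.6=b$, $\|w\|_1=33.25$ and $\delta=0.665$. The sum is below $1.41\cdot10^{-4}$ and $3^\delta<2.08$, so the gain is below $0.0051$.

In both cases $(\bar z-b)^+=0$. ∎

### Proof of Theorem 12

Use the camouflage strategy with $p=0.01$, $x=0.003$ and $W=1$. Then $q=0.01$, $m_1=x$ and $u_1=x/0.2079\in(0.0144,\,0.0145)$. We estimate the camouflage loss directly, since the worst-case bound $B=J+1$ is too crude here.

**Probability of a run.** Let $\rho$ be the probability that $a\sim\mathcal E$ contains six consecutive slots. Consider the $27$ events that a maximal run of length at least six starts at a given slot. Their probabilities sum to

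$$
\mu=0.3^6\,(1+26\cdot0.7)=0.0139968 .
$$

Any two of these events are disjoint or independent. Hence $\mu-\mu^2/2\le\rho\le\mu$, which gives $0.0137\le\rho(1-\rho)\le u_1$.

**Value of switching.** Let $F$ be the event that $a'$ contains such a run and $a$ does not. By Lemma 8, conditioning on a run can only raise the expected number of slots. Conditioning on its absence can therefore only lower it. Thus $\mathbb E[Z\mathbf 1_F]\ge J\rho(1-\rho)$.

The quantity $u\zeta(u)$ bounds the contribution to $\mathbb EZ$ of any event of probability $u$. It is nondecreasing for $u\le1/2$ because $Z$ is symmetric. So $u_1\zeta(u_1)\ge0.0137J$, and (6) gives

$$
\mathbb Ef(a_{n+1})-h\ge0.2079\cdot0.0137\,J\ge0.00284\,J .
$$

**Cost of camouflage.** By (7), the adversary misses at most $0.097$ blocks per epoch on average.

Given $a_n$, each owned slot is missed with probability exactly $0.01$. This is immediate for inactive slots. For active slots it holds because $x/\alpha=0.01$ and $\theta_1u_1=m_1/o_1=x/\alpha$.

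The assignment $a_n$ contains a run with probability at most $\rho+x\le0.017$. Fixing six consecutive owned slots, we see that the prize is lost with probability at most $0.017\cdot6\cdot0.01=0.00102$.

As in Step 4 of the proof of Theorem 9, we conclude that

$$
0.0085+0.32\cdot\mathsf{cost}(0.01)\ge0.00182\,J-0.097 .
$$

This implies $\mathsf{cost}(0.01)\ge(J-60)/180$. ∎

### Proof of Theorem 13

Let $\sigma^2=\alpha(1-\alpha)\ell$ and $\lambda=\ln(1/\alpha)$, so that $\Lambda\ell=4\sigma L^{3/2}/(3\lambda)$.

We use the moderate deviation theorem [DZ98, Theorem 3.7.1]. If $S_\ell$ is a sum of $\ell$ independent copies of a bounded centered variable of variance $V>0$, and $L\to\infty$ with $L/\ell\to0$, then $L^{-1}\ln\Pr[S_\ell\ge\xi\sqrt{\ell L}]\to-\xi^2/(2V)$ for each $\xi>0$.

Here $Z$ is such a sum with $V=2\alpha(1-\alpha)$. Therefore

$$
\Pr\big[Z\ge2\sigma\sqrt{yL}\big]=e^{-yL+o(L)}\quad\text{uniformly for }y\in[0,2]. \tag{8}
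$$

Uniformity follows from monotonicity in $y$ and from $\Pr[Z\ge0]\ge1/2$.

For fixed $\gamma\in(0,2)$, define the square-root curve

$$
z_i^\gamma=2\sigma\sqrt{(\gamma L-i\lambda)^+}.
$$

It is supported on $O(L)=o(\ell)$ slots. Comparing its sum with an integral shows that its mean is $(\gamma^{3/2}+o(1))\Lambda$. We prove the upper bounds with $\gamma>1$ and the lower bounds with $\gamma<1$, and then let $\gamma\to1$.

**Upper bounds.** Fix $\gamma>1$ and let $z=z^\gamma$. The correction in Theorem 7 satisfies $\delta\le2\bar z=o(\sigma\sqrt L)$. Also $\beta^i\le e^{1/\alpha}\alpha^i$ for $i\le\ell$, and $C_\beta=O(1)$. By (8),

$$
\beta^i\,\mathbb E(Z+\delta-z_i)^+\le e^{1/\alpha}(\ell+\delta)\,e^{-i\lambda-(\gamma L-i\lambda)^++o(L)}\le e^{-\gamma L+o(L)} .
$$

Since $\ln\ell=o(L)$, summing over $i$ gives $C_\beta\Gamma_\beta(z-\delta)\le\varepsilon$ for large $\ell$.

By Theorem 6(a), the curve $z$ is $\varepsilon$-deterring at cost $\bar z$. By Theorem 7, the audit rule is $\varepsilon$-deterring at cost $(\bar z-1)^+$. This gives the upper bounds in (a) and (c). If $\limsup\Lambda<1$, choosing $\gamma$ close to $1$ makes the second cost zero.

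For (b), take $W=\lceil4\gamma L/(3\lambda)\rceil$ and $\kappa=(4/\sqrt3)\,\sigma\sqrt{\gamma L}$. The tangent to $\sqrt{1-\xi}$ at $\xi=2/3$ gives

$$
\sqrt{1-\xi}\le\tfrac{2}{\sqrt3}\big(1-\tfrac34\xi\big)\qquad(0\le\xi\le1).
$$

So this ramp always fines at least as much as the curve $z$, and it is $\varepsilon$-deterring. Its honest cost is at most

$$
\Big(1+\frac1W+p_0\Big)\frac{\kappa(W+1)}{2\ell}=\Big(\frac2{\sqrt3}\gamma^{3/2}+o(1)\Big)\Lambda .
$$

**Lower bound for memoryless rules.** Fix $\gamma<1$. Let $s$ be the single-miss fines of an $\varepsilon$-deterring memoryless rule. Theorem 6(b) implies, for each $i$,

$$
(1-\alpha)^3\alpha^i\Pr[Z\ge s_i+2]\le e^{-L}.
$$

On the other hand, (8) gives

$$
\alpha^i\Pr[Z\ge z_i^\gamma]=e^{-\gamma L+o(L)}\quad\text{uniformly for }i\le\gamma L/\lambda. \tag{9}
$$

Hence $s_i\ge z_i^\gamma-2$ for all such $i$ once $\ell$ is large. The honest cost is at least $\bar s\ge(\gamma^{3/2}-o(1))\Lambda$, which proves (a).

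**Lower bound for ramps.** The single-miss fines of a ramp with window $W$ are proportional to $(W+1-i)^+$. For $j=\lfloor2\gamma L/(3\lambda)\rfloor$, the preceding bound gives

$$
s_j\ge(2-o(1))\,\sigma\sqrt{\gamma L/3}.
$$

In particular $W\ge j$. Using $W^2\ge4(j-1)(W+1-j)$,

$$
\sum_is_i=\frac{s_j\,W(W+1)}{2(W+1-j)}\ge2(j-1)s_j\ge\Big(\frac2{\sqrt3}\gamma^{3/2}-o(1)\Big)\Lambda\ell .
$$

This proves (b).

**Lower bound for all rules.** Fix $\gamma<1$. Apply Theorem 9 with $x=\varepsilon$, $W=\lfloor\gamma L/\lambda\rfloor$ and $p\in\{0,p_0\}$. For large $\ell$ we have $q\le p_0$. Hence $Wq\to0$, $Wp\to0$ and $(1-p)^W\to1$.

By (9), $u_i\le\Pr[Z\ge z_i^\gamma]$ for all $i\le W$ and large $\ell$. So the hypotheses of Theorem 9 hold, and $\zeta(u_i)\ge z_i^\gamma$. If $\mathsf{gain}(p)\le\varepsilon$, dividing (2) by $x\ell$ yields

$$
\frac qx\,\mathsf{cost}(q)\ge(\gamma^{3/2}-o(1))\Lambda-1-pW-\frac1\ell . \tag{10}
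$$

For $p=0$ we have $q=x$. Since $1/\ell=o(\Lambda)$ and costs are nonnegative, (10) gives the lower bound in (c).

For $p=p_0$ we have $q\in[(1-\alpha)p_0,\,p_0]$. If $\liminf\Lambda>1$, the right side of (10) is eventually positive for $\gamma$ close to $1$. Hence $\mathsf{cost}(q)>0$, which proves the final claim. ∎
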